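# ON THE RANDOM WALKS THAT A SEQUENTIAL ALLOCATION RULE CAN IMITATE

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $S_n$ be the sum of the first $n$ outcomes drawn by a randomized adaptive allocation rule from $r$ known populations in $\mathbb R^d$, and let $T_n$ be a random walk. Suppose that the cumulant generating functions $c_1,\dots,c_r$ of the populations and $c_0$ of the step of the walk are finite everywhere, that the step is not confined to a hyperplane, and that its mean is interior to the convex hull of the population means. We prove that some rule can be coupled with the walk so that $S_n-T_n=o(\log n)$ almost surely if and only if $\min_{k\ge1} c_k\le c_0\le\max_{k\ge1} c_k$. We also find an explicit constant $\kappa$ such that $\sup_n \mathbf E[e^{|S_n-T_n|/a}]$ can be made finite for every $a>\kappa$ and for no positive $a<\kappa$. If all outcomes are bounded and the inequalities are strict, in a sense that includes the extremes of the supports, then $|S_n-T_n|$ can be kept below a constant forever.

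**1. INTRODUCTION.** Suppose that at each time $t$ an allocator selects one of the populations $E_1,\dots,E_r$, in the light of the earlier selections and outcomes, and draws an outcome $X_t$ from it. Let $S_n=X_1+\dots+X_n$. Burnetas & Katehakis (1996) bounded the large deviation probabilities of $S_n/n$ uniformly over all such rules. Their upper bound rests on the fact that $n^{-1}\log \mathbf E[e^{\theta S_n}]$ never exceeds the largest of the cumulant generating functions of the populations. By the same argument it is never below the smallest. We ask whether these two envelopes are the only constraint on the allocator. *If the cumulant generating function of a random walk $T_n$ lies between them, can a rule produce the trajectory of that walk, up to a negligible error?*

With one population there is no room for this. Bártfai (1966), solving the stochastic geyser problem, showed that two real random walks with exponential moments that stay within $o(\log n)$ of each other have the same step distribution; see also Erdős & Rényi (1970). Komlós, Major & Tusnády (1975, 1976) showed that an error $O(\log n)$ is attainable when the means and variances agree.

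With several populations the answer is yes. Assume finite moment generating functions and a nondegenerate step whose mean is interior to the convex hull of the population means. Theorem 2.2 shows that an error $o(\log n)$ is attainable exactly for the walks between the envelopes, and gives the best exponential tail rate of the error for all the others. Theorem 3.1 shows that for bounded outcomes and strict inequalities the error can be bounded. Under the same conditions one allocation problem can imitate every rule of another (Corollary 3.2).

Later work on large deviations under adaptive sampling, such as Chen, Feng & Zhang (2022) and Wang, Tzeng & Proutiere (2023), concerns exponential rates of probabilities rather than trajectories. The results closest to ours compare two walks without any control. Aubrun & Nechita (2009) proved that strict inequalities between the cumulant generating functions, means and extremes of two real steps imply stochastic domination of the sums for large $n$. Fritz (2020) extended this to ordered abelian groups. Mu, Pomatto, Strack & Tamuz (2024) obtained domination of single steps after adding an independent truncated Gaussian variable, called a catalyst, and unbounded catalysts appear in Pomatto, Strack & Tamuz (2020). In these results one distribution has to win the comparison at every $\theta$. Here the winning population may change with $\theta$. We adapt the Gaussian catalyst by letting its value select the population, and we regenerate it after each sample. The accumulated error is then steered toward zero as in Blackwell (1956). The impossibility statements use classical arguments; the contribution is the matching constructions.

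Some cases remain open. When $\kappa>0$ we determine the best almost sure constant in front of $\log n$ only within a factor of two, and we do not decide the exponential moment at $a=\kappa$. Means on the boundary of the convex hull are covered only by part 3 of Theorem 3.1.

**2. PROOF OF THE IMITATION PROPERTY.** Let $F_1,\dots,F_r$ be the distributions on $\mathbb R^d$ of the populations, and $F_0$ that of the step of the walk. For $k=0,\dots,r$, let $\mu_k$ be the mean of $F_k$, $M_k(\theta)=\int e^{\theta\cdot x}dF_k(x)$ and $c_k=\log M_k$. We assume throughout that every $M_k$ is finite on $\mathbb R^d$. Put $\underline c=\min_{1\le k\le r}c_k$ and $\overline c=\max_{1\le k\le r}c_k$. Let $A_t$ be the selection at time $t$. Conditioning on the history one step at a time, as in Lemma 2.4 of Burnetas & Katehakis (1996), gives for every rule

$$e^{n\underline c(\theta)}\le \mathbf E[e^{\theta\cdot S_n}]\le e^{n\overline c(\theta)}. \tag{2.1}$$

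An *imitation* is any coupling of the process $(A_t,X_t)$ of some randomized adaptive rule with an i.i.d. sequence $(W_t)$ of law $F_0$. We write $T_n=W_1+\dots+W_n$ and call $D_n=S_n-T_n$ the *error*. A *block* of length $N$ is the same object for $N$ steps only.

In our constructions the allocator keeps private variables, generated from what it has seen and from fresh randomness. Given the past and $A_t$, the outcome $X_t$ still has law $F_{A_t}$. Hence the result is an adaptive rule in the usual sense, whose selection probabilities are the conditional probabilities given the observable history. The allocator can play a block by following its rule and then drawing $W_1,\dots,W_N$ from their conditional law. It can play blocks of a common length in succession, choosing each one according to the earlier errors. The $W_t$ remain i.i.d., because every block gives them the same law.

**Example 1.** Let $E_1$ always yield $0$, let $E_2$ always yield $-2$, and let $E_3$ yield $\pm4$ with equal probabilities. Let $W_t$ equal $3$ with probability $1/5$ and $-1$ otherwise. We show in Section 3 that there is an imitation with $|D_n|\le C$ for all $n$. No rule that ignores the outcomes can achieve this. Indeed, $T_n=3n$ has positive probability, so with positive probability the rule must use $E_3$ at least $(3n-C)/4$ times. With positive probability all these samples then equal $-4$, giving $S_n\le C-3n$. Since $T_n\ge -n$, this is impossible for $n>C$.

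For a function $f$ on $\mathbb R^d$ and $a\ge0$ define

$$f^{[a]}(\theta)=(1+a|\theta|)\,f\Big(\frac{\theta}{1+a|\theta|}\Big),$$

where $|\cdot|$ is the Euclidean norm, and let

$$\kappa=\inf\big\{a\ge0:\ c_0^{[a]}\le\overline c\ \text{ and }\ \underline c^{[a]}\le c_0\ \text{ on }\mathbb R^d\big\}. \tag{2.2}$$

For a real random variable $\xi$ put $K_\xi(\theta)=\theta^{-1}\log\mathbf E[e^{\theta\xi}]$ and $K_\xi(0)=\mathbf E[\xi]$. This quantity is nondecreasing in $\theta$, and in $\xi$ for the stochastic order. If $\xi$ has all exponential moments, $K_\xi$ is continuous, and it is strictly increasing unless $\xi$ is constant. If $\xi$ is bounded, $K_\xi$ extends continuously to $[-\infty,\infty]$, the end values being the extremes of the support. For a unit vector $u$, let $K^u_k$ be this function for the projection of $F_k$ on $u$, and let $\overline K^u=\max_{1\le k\le r}K_k^u$.

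The constructions of this section use the following assumption.

**(A)** *$\mu_0$ is interior to the convex hull of $\mu_1,\dots,\mu_r$, and $F_0$ is not concentrated on a hyperplane.*

Equivalently, for every $u$ we have $K_0^u(0)<\overline K^u(0)$ and $K_0^u$ is strictly increasing.

**Lemma 2.1** **1.** *The two inequalities in (2.2) hold if and only if, for all unit vectors $u$ and all $\theta\neq0$ with $1+a\theta>0$,*

$$K_0^u\Big(\frac{\theta}{1+a\theta}\Big)\le\overline K^u(\theta). \tag{2.3}$$

**2.** *They hold if and only if $a\ge\kappa$. In particular, $\kappa=0$ if and only if $\underline c\le c_0\le\overline c$.*

**3.** *Under (A), $\kappa<\infty$.*

**Proof.** Let $\eta=\theta/(1+a\theta)$. For $\theta>0$ we have $c_0^{[a]}(\theta u)=\theta K_0^u(\eta)$ and $\overline c(\theta u)=\theta\overline K^u(\theta)$. As $\theta$ runs over the admissible negative values, $\eta$ runs over $(-\infty,0)$ and $\theta=\eta/(1+a|\eta|)$. There $\underline c^{[a]}(\eta u)=\eta\overline K^u(\theta)$ and $c_0(\eta u)=\eta K_0^u(\eta)$. This proves part 1.

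Condition (2.3) becomes weaker as $a$ grows, and $f^{[a]}(\theta)$ is continuous in $a$ for continuous $f$. This gives part 2.

Under (A), continuity and compactness of the sphere give $\theta_0>0$ with $K_0^u(\theta_0)\le\overline K^u(-\theta_0)$ for all $u$. For $a=1/\theta_0$ every admissible $\theta$ satisfies $\theta>-\theta_0$ and $\eta<\theta_0$, so (2.3) holds. □

**Theorem 2.2** *Assume (A).*

**1.** *For every $a>\kappa$ there is an imitation with $\sup_n\mathbf E[e^{|D_n|/a}]<\infty$.*

**2.** *For $0<a<\kappa$, every imitation has $\liminf_n n^{-1}\log\mathbf E[e^{|D_n|/a}]>0$.*

**3.** *Every imitation has $\limsup_n|D_n|/\log n\ge\kappa/2$ a.s., and some imitation has $\limsup_n|D_n|/\log n\le\kappa$ a.s.*

*In particular, an imitation with $D_n=o(\log n)$ a.s. exists if and only if $\underline c\le c_0\le\overline c$.*

For instance, take the two populations $N(\mu,1)$ and $N(-\mu,1)$ with $\mu>0$, and $F_0=N(0,\sigma^2)$ with $\sigma>0$. Then (2.3) reads $\sigma^2\theta/(1+a\theta)\le2\mu+\theta$, which gives $\kappa=(\sigma-1)^2/(2\mu)$.

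**Proof.** We begin with part 2. For $\theta\ne0$, Hölder's inequality with exponents $p=1+a|\theta|$ and $p/(a|\theta|)$ gives, for any random vectors $\xi,\xi'$,

$$p\log\mathbf E[e^{\theta\cdot\xi/p}]\le\log\mathbf E[e^{\theta\cdot\xi'}]+a|\theta|\log\mathbf E[e^{|\xi-\xi'|/a}].$$

Apply this to $(T_n,S_n)$ and to $(S_n,T_n)$, and use (2.1). We obtain

$$n\max\{c_0^{[a]}(\theta)-\overline c(\theta),\ \underline c^{[a]}(\theta)-c_0(\theta)\}\le a|\theta|\log\mathbf E[e^{|D_n|/a}].$$

If $a<\kappa$, the maximum is positive for some $\theta$, and part 2 follows.

Next we prove the lower bound in part 3. Let $0<a<\kappa$. By Lemma 2.1 there are a unit vector $u$, numbers $\theta,\eta$ of the same sign with $1/\eta-1/\theta=a$, and a number $v$ with $\overline K^u(\theta)<v<K_0^u(\eta)$. Put $\xi_t=\theta(u\cdot X_t-v)$ and $\xi'_t=\eta(u\cdot W_t-v)$, so that

$$u\cdot(D_i-D_j)=\frac1\eta\sum_{t=i+1}^j\xi'_t-\frac1\theta\sum_{t=i+1}^j\xi_t. \tag{2.4}$$

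If $\theta>0$, then $e^{\xi'_t}$ has mean above $1$, while $e^{\xi_t}$ has mean below $1$ under each population. Apply Lemma 2.3 below to each of the two processes separately, and fix $\varepsilon>0$. Almost surely, for all large $n$ there are $i<j\le n$ such that the first sum in (2.4) is at least $(1-\varepsilon)\log n$ and the second is at most $(1+\varepsilon)\log n$. If $\theta<0$, the same holds with the two sums interchanged. In both cases (2.4) is at least $(a-\varepsilon/|\eta|-\varepsilon/|\theta|)\log n$. Therefore $\liminf_n \max_{t\le n}|D_t|/\log n\ge a/2$ a.s., and we let $a\uparrow\kappa$.

We turn to part 1. Fix $a>\kappa$. It is shown in Lemma 2.6 that for each unit vector $u$ there is a block whose final error $D$ satisfies

$$\mathbf E[e^{-u\cdot D/a}]<1. \tag{2.5}$$

Since $D$ has all exponential moments, the left side is continuous in $u$. So finitely many blocks serve all directions. Inequality (2.5) survives independent repetition of a block, so we may assume that these blocks have a common length. Denote their final errors by $D^\beta$.

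If $|x|\to\infty$ and $x/|x|\to-u$, then $|x+D^\beta|-|x|\to-u\cdot D^\beta$, and this difference is bounded in absolute value by $|D^\beta|$. Dominated convergence and compactness of the sphere give

$$\limsup_{|x|\to\infty}\ \min_\beta\ \mathbf E[e^{(|x+D^\beta|-|x|)/a}]<1.$$

Hence there are $\rho<1$ and $C<\infty$ such that, if $\beta(x)$ is the first minimizing block,

$$\mathbf E[e^{|x+D^{\beta(x)}|/a}]\le\rho e^{|x|/a}+C\qquad\text{for all }x. \tag{2.6}$$

The *$a$-scheme* always plays the block $\beta(x)$, where $x$ is the error accumulated so far. For $a'\ge a$, Jensen's inequality shows that (2.6) also holds with $a'$ in place of $a$ and constants $\rho^{a/a'}$ and $C^{a/a'}$. We iterate, and bound the contribution of an unfinished block by the triangle inequality. If the $a$-scheme is started at time $n_0$, this gives

$$\mathbf E[e^{|D_n|/a'}]\le C'\big(1+(\rho')^{n-n_0}\,\mathbf E[e^{|D_{n_0}|/a'}]\big),\qquad n\ge n_0, \tag{2.7}$$

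where $C'<\infty$ and $\rho'<1$ depend only on the scheme and on $a'$. Taking $n_0=0$ and $a'=a$ proves part 1.

Finally, let $a_0>a_1>\cdots$ decrease to $\kappa$. Let $C_i$ and $\rho_i$ be constants in (2.7) that are valid for the $a_i$-scheme with both $a'=a_i$ and $a'=a_{i-1}$. We use the $a_i$-scheme from time $n_i$ to time $n_{i+1}$, starting with $n_1=0$. Choose $n_{i+1}$, a whole number of blocks after $n_i$, so large that

$$\mathbf E[e^{|D_{n_{i+1}}|/a_i}]\le2C_i\qquad\text{and}\qquad C_{i+1}(1+2C_i)\le\log n_{i+1}.$$

By (2.7), for $n_{i+1}\le n\le n_{i+2}$ we have $\mathbf E[e^{|D_n|/a_i}]\le\log n$, and thus

$$\mathbf P[|D_n|>(1+\varepsilon)a_i\log n]\le n^{-1-\varepsilon}\log n.$$

The Borel–Cantelli lemma gives the upper bound in part 3. □

The next lemma is an adaptive form of the classical logarithmic law for the largest segment sum; cf. Iglehart (1972).

**Lemma 2.3** *Let $f$ be an affine function, $m_k=\int e^{f}dF_k$ and $\Lambda_n=\max_{0\le i<j\le n}\sum_{t=i+1}^jf(X_t)$. The following hold a.s. under any rule.*

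**1.** *If $m_k\le1$ for $k=1,\dots,r$, then $\limsup\Lambda_n/\log n\le1$.*

**2.** *If $m_k>1$ for $k=1,\dots,r$, then $\liminf\Lambda_n/\log n\ge1$.*

**Proof.** In the first case $\exp\sum_{t=i+1}^jf(X_t)$ is a supermartingale in $j$. The maximal inequality and a union bound over $i$ give $\mathbf P[\Lambda_n\ge(1+\varepsilon)\log n]\le n^{-\varepsilon}$. Apply the Borel–Cantelli lemma along powers of two, and use that $\Lambda_n$ is nondecreasing.

In the second case let $d\tilde F_k=e^fdF_k/m_k$. By convexity of the cumulant generating function, $\int f\,d\tilde F_k\ge\log m_k\ge2\gamma$ for some $\gamma>0$ and all $k$. Consider a window of $N=\lceil\gamma^{-1}\log n\rceil$ steps, and condition on the history before it. Let $\mathcal E$ be the event that the partial sums of $f(X_t)$ in the window exceed $(1-2\varepsilon)\log n$, and are at most $(1-\varepsilon)\log n$ when they first do so.

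Suppose that the populations have the laws $\tilde F_k$. By Chebyshev's inequality for the martingale part, the sum over the window exceeds $\log n$ with probability $1-O(1/\log n)$. With probability $1-O(1/\log n)$ no term exceeds $\varepsilon\log n$. So $\mathcal E$ has tilted probability at least $1/2$ for large $n$, uniformly in the history. On $\mathcal E$, the likelihood ratio $\prod m_{A_t}e^{-f(X_t)}$ up to the crossing time is at least $n^{\varepsilon-1}$. Hence $\mathcal E$ has conditional probability at least $n^{\varepsilon-1}/2$ under the original laws. Using consecutive windows,

$$\mathbf P[\Lambda_n\le(1-2\varepsilon)\log n]\le\exp(-\lfloor n/N\rfloor n^{\varepsilon-1}/2),$$

which is summable. □

Call a function *positive on the right* if, on some half-line $(y_0,\infty)$, it is nonnegative and not almost everywhere zero. Define *positive on the left* symmetrically.

**Lemma 2.4** *Let $\Delta_1,\dots,\Delta_r$ be measurable functions on $\mathbb R$ with $\int e^{\lambda|y|}|\Delta_k(y)|dy<\infty$ for all $\lambda$, and let $h_k(\theta)=\int e^{\theta y}\Delta_k(y)dy$.*

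**1.** *If $\Theta>0$ and $\max_kh_k>0$ on $[-\Theta,\Theta]$, there are functions $0\le\zeta_k(z)\le Ce^{-\Theta|z|}$ with $\sum_k\zeta_k*\Delta_k>0$ on $\mathbb R$.*

**2.** *Suppose that the $\Delta_k$ are bounded and vanish outside $[-B,B]$, that $\max_kh_k>0$ on $\mathbb R$, that some $\Delta_i$ is positive on the right, and that some $\Delta_j$ is positive on the left. Then there are bounded, compactly supported $\zeta_k\ge0$ such that $\sum_k\zeta_k*\Delta_k$ is nonnegative and has positive integral.*

**Proof.** Take continuous functions $w_k\ge0$ with $\sum_kw_kh_k>0$ on $[-\Theta,\Theta]$, for instance $w_k=h_k^+$. For $\ell>0$, let $\tau(z)$ be the point of $[-\Theta,\Theta]$ nearest to $z/\ell$. Put

$$\Phi(z)=\int_0^z\tau(x)dx,\qquad \zeta_k(z)=w_k(\tau(z))e^{-\Phi(z)}.$$

Then

$$e^{\Phi(x)}(\zeta_k*\Delta_k)(x)=\int w_k(\tau(x-y))\,e^{\Phi(x)-\Phi(x-y)}\Delta_k(y)\,dy. \tag{2.8}$$

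For all $x$ and $y$ we have $|\tau(x-y)-\tau(x)|\le|y|/\ell$, $|\Phi(x)-\Phi(x-y)|\le\Theta|y|$ and

$$|\Phi(x)-\Phi(x-y)-\tau(x)y|\le y^2/(2\ell).$$

By uniform continuity of $w_k$ and dominated convergence, the difference between (2.8) and $w_k(\tau(x))h_k(\tau(x))$ tends to zero as $\ell\to\infty$, uniformly in $x$. Summing over $k$ proves part 1 for large $\ell$.

For part 2, let $(y_0,\infty)$ be the half-line associated with $\Delta_i$. As $\Theta\to\infty$, the integral of $e^{\Theta(y-y_0)}\Delta_i(y)$ over $y>y_0$ tends to infinity, while the integral of its absolute value over $y\le y_0$ stays bounded. The same reasoning applies to $\Delta_j$ on the left. So we can fix $\Theta$ with $h_i(\Theta)>0$, $h_j(-\Theta)>0$ and, for all $s$,

$$\int_s^\infty e^{\Theta y}\Delta_i(y)dy\ge0,\qquad\int_{-\infty}^se^{-\Theta y}\Delta_j(y)dy\ge0. \tag{2.9}$$

Take $w_k=\chi_kh_k^+$. Here $\chi_k\geq 0$ is continuous and positive on $(-\Theta,\Theta)$, with $\chi_k(\Theta)>0$ exactly when $k=i$ and $\chi_k(-\Theta)>0$ exactly when $k=j$. Construct the $\zeta_k$ as above, and then set them to zero outside $[-L,L]$, where $L=\Theta\ell+2B$.

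For $|x|\le L-B$ the truncation does not change $\sum_k\zeta_k*\Delta_k(x)$, which is therefore positive. For $x>L-B$ only arguments $z>\Theta\ell$ of the $\zeta_k$ contribute. There $\zeta_k=0$ for $k\ne i$, and $\zeta_i(z)$ is a positive multiple of $e^{-\Theta z}\mathbf 1\{z\le L\}$. So the sum is a positive multiple of the first integral in (2.9) with $s=x-L$. The case $x<-L+B$ is symmetric. □

When $d=1$ we apply this lemma to

$$\Delta_k(y)=F_k((y,\infty))-F_0((y,\infty)),\qquad h_k(\theta)=\frac{M_k(\theta)-M_0(\theta)}{\theta}. \tag{2.10}$$

Then $h_k$ has the sign of $K_k-K_0$, where $K_k$ denotes $K_k^u$ for $u=1$. Normalize so that $\zeta=\sum_k\zeta_k$ is a probability density. The inequality $\sum_k\zeta_k*\Delta_k\ge0$ then says that $\sum_k\zeta_k*F_k$ stochastically dominates $\zeta*F_0$.

**Lemma 2.5** *Let $d=1$, and let $\zeta_k\ge0$ be functions whose sum $\zeta$ is a probability density. If $\sum_k\zeta_k*F_k$ stochastically dominates $\zeta*F_0$, there are an imitation and a stationary Markov chain $(Z_t)$ with marginal density $\zeta$ such that*

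$$Z_{t-1}+X_t\ge Z_t+W_t\qquad\text{for all }t\ge1. \tag{2.11}$$

*If the two distributions coincide, (2.11) can be made an equality.*

**Proof.** Let $\mathbf P[Z\in dz,\,A=k]=\zeta_k(z)dz$, and let $X$ have law $F_A$ given $(Z,A)$. By hypothesis we can couple $(Z,A,X)$ with a pair $(Z',W)$ of law $\zeta\otimes F_0$ so that $Z+X\ge Z'+W$, with equality in the second case.

The allocator draws $Z_0$ from $\zeta$. At time $t$ it selects population $k$ with probability $\zeta_k(Z_{t-1})/\zeta(Z_{t-1})$ and observes $X_t$. It then draws $(Z_t,W_t)$ from the conditional law of $(Z',W)$ given $(Z,A,X)=(Z_{t-1},A_t,X_t)$.

Suppose that $Z_{t-1}$ has density $\zeta$ and is independent of $(W_1,\dots,W_{t-1})$. Then $(Z_{t-1},A_t,X_t,Z_t,W_t)$ is independent of $(W_1,\dots,W_{t-1})$ and has the law of $(Z,A,X,Z',W)$. By induction, $Z_t,W_1,\dots,W_t$ are independent with the required laws, and (2.11) holds. □

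**Lemma 2.6** *Assume (A). For every $a>\kappa$ and every unit vector $u$ there is a block satisfying (2.5).*

**Proof.** We drop the superscript $u$. Choose $\kappa<b'<b<a$ and conjugate exponents $p,q>1$ with $pb<a$, and let $\Theta=3q/a$. The function $\overline K(\theta)-K_0(\theta/(1+b'\theta))$ is continuous on $[-1/b,\Theta]$. It is positive at $0$ by (A). It is positive elsewhere by (2.3) for $\kappa$ and the strict monotonicity of $K_0$. Since $\theta/(1+b\theta)\le\theta/(1+b'\theta)$ for $\theta>-1/b$, there is $\varepsilon>0$ with

$$K_0\Big(\frac\theta{1+b\theta}\Big)+2\varepsilon\le\overline K(\theta),\qquad-1/b<\theta\le\Theta. \tag{2.12}$$

Let $U$ be uniform on $(0,1)$ and $U^*=\min(U,1-U)$. As $pb<a$, we can fix $m$ so large that

$$\varrho:=e^{-p\varepsilon m/a}\,\mathbf E[(U^*)^{-pb/a}]<1.$$

Realize $V=u\cdot T_m$ as $Q(U)$, where $Q$ is its quantile function. We lower the rare values of $V$ by setting

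$$R=V+b\log U^*.$$

Chernoff's bound on the two tails of $V$ gives $U^*\le\exp(mc_0(\eta u)-\eta V)$ for every real $\eta$. Hence

$$R\le(1-b\eta)V+bm\,c_0(\eta u).$$

For $\theta>-1/b$ take $\eta=\theta/(1+b\theta)$, so that $(1-b\eta)\theta=\eta$. The last inequality then yields $K_R(\theta)\le mK_0(\eta)$. For $\theta\le-1/b$,

$$\mathbf E[e^{\theta R}]\ge e^{\theta Q(1/2)}\int_0^{1/2}x^{b\theta}dx=\infty,$$

so $K_R(\theta)=-\infty$. Together with (2.12), this shows that $K_R+\varepsilon m<m\overline K$ on $[-\Theta,\Theta]$.

The variable $R_L=\max(R,-L)+\varepsilon m$ has all exponential moments. The continuous functions $K_{R_L}$ decrease pointwise to $K_R+\varepsilon m$ as $L\to\infty$. By compactness we can fix $L$ with $K_{R_L}<m\overline K$ on $[-\Theta,\Theta]$.

Now regard $m$ consecutive samples from $E_k$ as a single sample, whose outcome is the projection of their sum on $u$. These $r$ real populations have the functions $mK_k$. Apply part 1 of Lemma 2.4, through (2.10), and then Lemma 2.5 to these populations, with the law of $R_L$ as target. After $J$ rounds we have i.i.d. copies $R^{(1)},\dots,R^{(J)}$ of $R_L$ such that

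$$u\cdot S_{mJ}\ge Z_J-Z_0+\sum_{i=1}^JR^{(i)}.$$

The variables $Z_0$ and $Z_J$ have a common density bounded by $Ce^{-\Theta|z|}$.

Independently for each $i$, draw $(U_i,W_{(i-1)m+1},\dots,W_{im})$ from the conditional law of $(U,W_1,\dots,W_m)$ given $R_L=R^{(i)}$. The $W_t$ are then i.i.d. with law $F_0$, and the $U_i$ are i.i.d. uniform. Since $V-R_L\le-b\log U^*-\varepsilon m$,

$$-u\cdot D_{mJ}\le|Z_0|+|Z_J|+\sum_{i=1}^J(-b\log U_i^*-\varepsilon m).$$

Hölder's inequality with exponents $2q,2q,p$ gives

$$\mathbf E[e^{-u\cdot D_{mJ}/a}]\le\mathbf E[e^{2q|Z_0|/a}]^{1/q}\,\varrho^{J/p}.$$

The first factor is finite because $2q/a<\Theta$, and it does not depend on $J$. So the right side is below $1$ for large $J$. □

**3. IMITATION WITH BOUNDED ERROR.** In this section $F_0,\dots,F_r$ are supported in a ball of radius $B$ about the origin, and (A) is not assumed.

For $r=1$, the stochastic domination in part 1 below is the bounded case of Proposition 2.5 of Aubrun & Nechita (2009). For lattice distributions, the equation solved in part 3 has a discrete counterpart, a linear equation over polynomials with nonnegative coefficients. Such equations are studied by Einsiedler, Mouat & Tuncel (2003) and Dong (2023).

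**Theorem 3.1** **1.** *Let $d=1$. If $K_0<\overline K$ on $[-\infty,\infty]$, there are an imitation and constants $\varepsilon>0$ and $C$ such that, a.s.,*

$$S_j-S_i\ge T_j-T_i+\varepsilon(j-i)-C\qquad\text{for all }0\le i\le j.$$

*In particular, a single rule makes $S_n$ stochastically dominate $T_n$ for all large $n$. Conversely, such domination for one rule and one $n$ implies $K_0\le\overline K$.*

**2.** *Let $d\ge1$. If $K_0^u<\overline K^u$ on $[-\infty,\infty]$ for every unit vector $u$, there are an imitation and a constant $C$ with $\sup_n|D_n|\le C$ a.s.*

**3.** *Let $d=1$, let $\nu\ge1$ be the lowest order at which a moment of some $F_k$ differs from that of $F_0$, and let $h_k(\theta)=\theta^{-\nu}(M_k(\theta)-M_0(\theta))$, extended continuously to $0$. Suppose that $\min_kh_k<0<\max_kh_k$ on $\mathbb R$. Suppose also that each extreme of the support of $F_0$ lies strictly between the smallest and the largest of the corresponding extremes for $F_1,\dots,F_r$. Then there are an imitation and a bounded stationary Markov chain $(Z_n)$ with*

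$$S_n=T_n+Z_n-Z_0\qquad\text{for all }n.$$

Away from $\theta=0$ and $\theta=\pm\infty$, the hypothesis of part 2 is just $\underline c<c_0<\overline c$. Part 3 with $\nu\ge2$ treats populations that all have the same mean, so that no drift is available to correct the error.

**Proof.** For part 1, compactness of $[-\infty,\infty]$ shows that the hypothesis persists when $F_0$ is shifted to the right by a small $\varepsilon>0$. Form the functions (2.10) for the shifted law. The inequality at $+\infty$ makes one of them positive on the right, and the inequality at $-\infty$ makes one of them positive on the left. Part 2 of Lemma 2.4 and Lemma 2.5 give

$$Z_{t-1}+X_t\ge Z_t+W_t+\varepsilon$$

with uniformly bounded $Z_t$. Now sum over $i<t\le j$. For the converse, domination and (2.1) give $nK_0\le K_{S_n}\le n\overline K$.

For part 2, apply part 1 to the projections on $u$, and draw each $W_t$ from its conditional law given its projection. This gives a block whose final error $D$ is bounded and satisfies $u\cdot D\ge2$. The same block has $u'\cdot D\ge1$ for all $u'$ near $u$. Finitely many blocks therefore serve all directions, and by repetition they may be given a common length $N$.

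When the accumulated error is $x\neq0$, play a block that serves $-x/|x|$; when $x=0$, play any of them. Then

$$|x+D|^2\le|x|^2-2|x|+4B^2N^2,$$

so the error cannot grow over a block that starts with $|x|\ge2B^2N^2$. It follows that $|D_n|\le2B^2N^2+4BN$ for all $n$.

For part 3, put

$$\Delta_k(y)=\int_{(y,\infty)}\frac{(x-y)^{\nu-1}}{(\nu-1)!}\,d(F_k-F_0)(x)=-\int_{(-\infty,y]}\frac{(x-y)^{\nu-1}}{(\nu-1)!}\,d(F_k-F_0)(x).$$

The two expressions agree because the moments of order below $\nu$ do. Thus $\Delta_k$ is bounded and vanishes outside $[-B,B]$. Its Laplace transform is $h_k$, by Fubini's theorem for $\theta>0$ and by analyticity elsewhere.

By the first expression, $\Delta_k$ is positive on the right if the upper extreme of $F_k$ exceeds that of $F_0$, and $-\Delta_k$ is if it is smaller. By the second, $(-1)^\nu\Delta_k$ is positive on the left if the lower extreme of $F_k$ is below that of $F_0$, and $(-1)^{\nu-1}\Delta_k$ is if it is above.

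So part 2 of Lemma 2.4 applies to both families $(\Delta_k)$ and $(-\Delta_k)$. It gives compactly supported $\zeta_k^\pm\ge0$ with

$$\sum_k\zeta_k^+*\Delta_k=\phi^+,\qquad\sum_k\zeta_k^-*\Delta_k=-\phi^-,$$

where $\phi^\pm$ are nonnegative and compactly supported, with positive integrals. Let $\zeta_k=\phi^-*\zeta_k^++\phi^+*\zeta_k^-$, normalized so that $\zeta=\sum_k\zeta_k$ is a probability density. Then $\sum_k\zeta_k*\Delta_k$ is a multiple of $\phi^-*\phi^+-\phi^+*\phi^-=0$. Taking Laplace transforms and multiplying by $\theta^\nu$ shows that

$$\sum_k\zeta_k*F_k=\zeta*F_0.$$

The equality case of Lemma 2.5 completes the proof. □

We can now verify the claim of Example 1, where $\mu_0=-1/5$. Take $u=1$. For $\theta\le0$ we have $K_0(\theta)\le-1/5<0=K_1(\theta)$. For $\theta>0$, convexity of the exponential on $[-4,4]$ gives

$$M_0(\theta)\le\cosh4\theta+\frac{\mu_0}{4}\sinh4\theta<M_3(\theta),$$

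and $K_0(\infty)=3<4=K_3(\infty)$. For $u=-1$ we have $K_0^u\le1<2=K_2^u$ everywhere. Hence part 2 applies.

The target of the imitation may itself be an allocation process.

**Corollary 3.2** *Let $G_1,\dots,G_s$ be compactly supported distributions, each of which satisfies the hypothesis of part 2 of Theorem 3.1 in the role of $F_0$. Then there is a constant $C$ with the following property. The sums $S_n'$ of any adaptive rule $\pi'$ for $G_1,\dots,G_s$ can be coupled with the sums $S_n$ of some adaptive rule for $F_1,\dots,F_r$ so that $\sup_n|S_n-S_n'|\le C$ a.s.*

**Proof.** Enlarge $B$ to cover the supports of the $G_j$. For each $j$ take the imitation of $G_j$ constructed above, with block length $N_j$ and error bound $C_j$. Give each its own independent supply of samples and randomness. Their outputs $(W^{(j)}_t)_t$ are independent i.i.d. sequences, and we let $\pi'$ read its outcomes from them.

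Whenever $\pi'$ asks for a term that has not yet been produced, play the next block of the corresponding imitation. The order of the actual samples depends only on variables already generated, so this is an adaptive rule for $F_1,\dots,F_r$. When $\pi'$ has read $n$ terms, at most $\sum_jN_j$ further terms have been produced, and the number of actual samples exceeds $n$ by the same amount. Therefore $|S_n-S'_n|\le\sum_j(C_j+2BN_j)$. □

## References

Aubrun, G. & Nechita, I. (2009), 'Stochastic domination for iterated convolutions and catalytic majorization', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **45**, 611–625.

Bártfai, P. (1966), 'Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation', *Studia Scientiarum Mathematicarum Hungarica* **1**, 161–168.

Blackwell, D. (1956), 'An analog of the minimax theorem for vector payoffs', *Pacific Journal of Mathematics* **6**, 1–8.

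Burnetas, A. N. & Katehakis, M. N. (1996), 'On large deviations properties of sequential allocation problems', *Stochastic Analysis and Applications* **14**, 23–31.

Chen, Z., Feng, S. & Zhang, G. (2022), 'Strategy-driven limit theorems associated bandit problems', arXiv:2204.04442.

Dong, R. (2023), 'Solving homogeneous linear equations over polynomial semirings', *Proceedings of STACS 2023*.

Einsiedler, M., Mouat, R. & Tuncel, S. (2003), 'When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?', *Monatshefte für Mathematik* **140**, 267–283.

Erdős, P. & Rényi, A. (1970), 'On a new law of large numbers', *Journal d'Analyse Mathématique* **23**, 103–111.

Fritz, T. (2020), 'The asymptotic comparison of random walks on topological abelian groups', arXiv:2004.13655.

Iglehart, D. L. (1972), 'Extreme values in the GI/G/1 queue', *Annals of Mathematical Statistics* **43**, 627–635.

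Komlós, J., Major, P. & Tusnády, G. (1975, 1976), 'An approximation of partial sums of independent RV's, and the sample DF, I and II', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **32**, 111–131, and **34**, 33–58.

Mu, X., Pomatto, L., Strack, P. & Tamuz, O. (2024), 'Monotone additive statistics', *Econometrica* **92**, 995–1031.

Pomatto, L., Strack, P. & Tamuz, O. (2020), 'Stochastic dominance under independent noise', *Journal of Political Economy* **128**, 1877–1900.

Wang, P.-A., Tzeng, R.-C. & Proutiere, A. (2023), 'Best arm identification with fixed budget: a large deviation perspective', arXiv:2312.12137.
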